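# Sharp Limits on Recycling the Forward Trajectories of Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nishimura and Dunson turn the $K$ leapfrog states of a Hamiltonian Monte Carlo trajectory into valid samples by giving each its own Metropolis test. We determine how far this can be improved by rules that spread unit probability over the same forward trajectory and preserve every target. We count effective states by the reciprocal of the expected sum of squared weights, in the worst case over targets, on trajectories whose energy varies by at most a fixed positive constant. Metropolis recycling retains a bounded number of states. The best reversible rule retains order $K^{2/3}$, and this ceiling persists on one-dimensional log-concave targets. An explicit non-reversible rule retains order $K$. Its weights never exceed twice the multinomial weights, and the factor two is optimal. On a bivariate Gaussian with large condition number $\kappa$, path lengths of order $\sqrt\kappa$ and almost any stepsize below one, the new rule estimates the mean of the fast coordinate with $O(1/\kappa)$ times the variance of Metropolis recycling.

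## 1 Introduction

Hamiltonian Monte Carlo (HMC) spends many gradient evaluations on each move of its Markov chain (Duane et al., 1987; Neal, 2011). Given a positive, continuously differentiable target density $\pi_\theta$ on $\mathbb R^d$, it works with states $z=(\theta,p)$ and the density $\pi=\pi_\theta\times\mathcal N(0,M)$. Each iteration draws a fresh momentum and applies $K$ times the leapfrog map $F:(\theta,p)\mapsto(\theta',p')$, where

$$
\tilde p=p+\tfrac\epsilon2\nabla\log\pi_\theta(\theta),\qquad \theta'=\theta+\epsilon M^{-1}\tilde p,\qquad p'=\tilde p+\tfrac\epsilon2\nabla\log\pi_\theta(\theta').
$$

This map preserves volume and satisfies $SFS=F^{-1}$, where $S(\theta,p)=(\theta,-p)$. We write $z_k=(\theta_k,p_k)=F^kz$ and $\pi_k=\pi(z_k)$ for $k\in\mathbb Z$.

Nishimura and Dunson (2020) showed that each of $z_1,\dots,z_K$ yields a valid sample if it is kept with probability $\min\{1,\pi_k/\pi_0\}$ and replaced by $z_0$ otherwise. We call this *Metropolis recycling*. It needs only the forward trajectory and leaves the chain unchanged, and it has recently been used in lattice gauge theory (Eichhorn et al., 2026). However, every rejection lands on the same point. If 70% of the tests succeed, then 30% of the output is $z_0$, however long the trajectory is.

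Earlier work suggests three remedies. The first places $z_0$ at a random position in a window, which permits multinomial weights proportional to $\pi_k$ (Neal, 1994; Calderhead, 2014; Bernton et al., 2015; Neklyudov and Welling, 2022). This requires backward simulation, which Metropolis recycling was designed to avoid. The second uses importance weights $\pi_k/\pi_0$, as in Andrieu et al. (2024). These do not define a Markov kernel, and they have infinite variance already for a standard normal target with $\epsilon=\sqrt2$. The third passes rejected mass to later states (Sohl-Dickstein et al., 2014; Campos and Sanz-Serna, 2015; Park and Atchadé, 2020). Like Metropolis recycling, these last schemes are reversible up to a momentum flip.

We show that no rule can be forward, reversible and efficient at once. Reversibility caps the worst-case effective number of states at order $K^{2/3}$, and we attain this cap by adding a second stage to the scheme of Park and Atchadé. Without reversibility, a closed-form rule reaches order $K$. To our knowledge, neither rate was known for forward rules. The idea of using cumulative weights to obtain balance without detailed balance appears in Suwa and Todo (2010). There, all candidates share one candidate set, whereas here each starting point sees a different set of states.

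## 2 Forward Recycling of Hamiltonian Monte Carlo

Fix $K\ge2$. A *forward rule* measurably maps the data

$$
\big(z_k,\ \nabla\log\pi_\theta(\theta_k),\ \pi_k/\pi_0\big)_{k=0}^K
$$

to a probability vector $w(z)=(w_0,\dots,w_K)$. The rule may depend on $d$, $\epsilon$ and $M$. It is *exact* if, for every target,

$$
\mathbb E_\pi\sum_{k=0}^Kw_k(z)h(z_k)=\mathbb E_\pi h\qquad\text{for all bounded }h\text{ with }h\circ S=h .
$$

A state drawn with these weights, with the sign of its momentum randomized, then has law $\pi$ whenever $z$ does. This is the property needed in the framework of Nishimura and Dunson. A rule is *reversible* if, for every target and every $k$,

$$
\pi_0\,w_k(z)=\pi_k\,w_k(Sz_k)\qquad\text{for almost every }z. \tag{2.1}
$$

Metropolis recycling, averaged over its coin flips, is the reversible rule with $w_k=K^{-1}\min\{1,\pi_k/\pi_0\}$ for $k\geq1$.

We measure a rule by $\|w\|^2=\sum_kw_k^2$, the reciprocal of the usual effective sample size of a weighted sample. Its expectation is the mean squared error for a rough integrand. Indeed, let $f$ take independent random signs on the cells $Q$ of a grid, and put $\hat\pi=\sum_kw_k\delta_{\theta_k}$. The mean squared error of $\hat\pi(f)$ is $\mathbb E\sum_Q\{\hat\pi(Q)-\pi_\theta(Q)\}^2$. If the positions $\theta_k$ are distinct, this tends to $\mathbb E\|w\|^2$ as the mesh shrinks.

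Call a stretch of trajectory *$R$-bounded* if $\max_k\pi_k\le R\min_k\pi_k$ on it, so that its energy varies by at most $\log R$. The *risk* of a rule is

$$
V_R=\sup\ \mathbb E_\pi\Big[\|w\|^2\,\mathbf 1\{z_0,\dots,z_K\text{ is }R\text{-bounded}\}\Big],
$$

where the supremum runs over dimensions, targets, stepsizes and mass matrices.

Our first rule records how the distribution function of a window changes when the window slides by one step.

**Algorithm 1** (Sliding weights). Let $\chi(s)$ equal $1$, $\frac12$ or $0$ according as $s>0$, $s=0$ or $s<0$, and define

$$
G_i(k)=\frac{\sum_{j=i}^{i+K-1}\pi_j\,\chi(k-j)}{\sum_{j=i}^{i+K-1}\pi_j}.
$$

Run HMC as usual. At each iteration, return $z_0,\dots,z_K$ with the weights

$$
w_k=\frac{2\pi_k}{\pi_0+\pi_K}\,\{G_0(k)-G_1(k)\}.
$$

The weights take $O(K)$ arithmetic operations. When energy is conserved, they reduce to the trapezoidal rule. A random path length, drawn independently of the state, is handled by conditioning on it.

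**Theorem 1.** *Algorithm 1 is an exact forward rule. On every trajectory,*

$$
0<w_k\le\frac{2\pi_k}{\pi_0+\dots+\pi_K}, \tag{2.2}
$$

*and hence $V_R\le2R/(K+1)$. For each $K\ge2$ there is a stepsize at which, on the standard normal target, no exact forward rule satisfies the upper bound in (2.2) almost everywhere with a constant smaller than $2$.*

The main result is that reversible rules cannot match this rate.

**Theorem 2.** *There are universal constants $c,C>0$ such that the following hold for all $K\ge2$ and $R>1$.*

*(a) Every reversible forward rule has*

$$
V_R\ge c\,\Big\{\frac1K+\Big(\frac{1-1/R}{K}\Big)^{2/3}\Big\}.
$$

*(b) There is a reversible forward rule, depending on $K$ and $R$, that on every $R$-bounded trajectory has*

$$
\|w\|^2\le C\,\Big\{\frac1K+\Big(\frac{R-1}{K}\Big)^{2/3}\Big\}.
$$

For $\Delta=\log R\in(0,1]$, the risks are therefore as follows, up to universal constants. The first row is verified at the end of Section 3.

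| Rule | Risk $V_R$ |
|---|---|
| Metropolis recycling | $K^{-1}+\Delta^2$ |
| Best reversible forward rule | $K^{-1}+(\Delta/K)^{2/3}$ |
| Best exact forward rule, and Algorithm 1 | $K^{-1}$ |

## 3 Theory Behind the Bounds

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $\varphi$ is the standard normal density. In angles, $\pi$ is the usual constant.

### 3.1 Balance along a trajectory

**Lemma 1.** *A forward rule is exact if and only if, for every target and almost every $z$,*

$$
\sum_{k=0}^K\big\{\pi_{-k}\,w_k(z_{-k})+\pi_k\,w_k(Sz_k)\big\}=2\pi_0. \tag{3.1}
$$

*In particular, reversible rules are exact.*

*Proof.* By volume preservation, the selected state has density $q(z)=\sum_k\pi_{-k}w_k(z_{-k})$. Exactness means that $q(z)+q(Sz)=2\pi(z)$ almost everywhere. This is (3.1), because $F^{-k}Sz=Sz_k$. Under (2.1), the $k$th summand equals $\pi_0\{w_k(Sz)+w_k(z)\}$, so (3.1) holds. ∎

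We also use the explicit form of the leapfrog map for the target $\mathcal N(0,\sigma^2)$ with unit mass and $\epsilon<2\sigma$. It conserves $p^2+(1-\epsilon^2/4\sigma^2)\theta^2/\sigma^2$. With $\omega=2\arcsin(\epsilon/2\sigma)$, along a trajectory we have

$$
\theta_k=\theta_0\cos k\omega+\frac{\sigma p_0\sin k\omega}{\sqrt{1-\epsilon^2/4\sigma^2}},\qquad
\pi_k\propto\exp\Big(-\frac{\epsilon^2\theta_k^2}{8\sigma^4}\Big). \tag{3.2}
$$

*Proof of Theorem 1.* Put $a=\pi_0$, $b=\pi_K$, $I=\pi_1+\dots+\pi_{K-1}$ and $D_k=G_0(k)-G_1(k)$. Then

$$
D_0=\frac{a}{2(a+I)},\qquad D_K=\frac{b}{2(b+I)},\qquad D_k=\frac{a+I_k}{a+I}-\frac{I_k}{b+I}\quad(0<k<K), \tag{3.3}
$$

where $I_k=\pi_1+\dots+\pi_{k-1}+\pi_k/2$ lies in $[0,I]$. The last expression is affine in $I_k$, with values $a/(a+I)$ at $0$ and $b/(b+I)$ at $I$. Thus $0<D_k\le(a+b)/(a+b+I)$ for all $k$, which is (2.2). The risk bound follows from $\|w\|^2\le\max_kw_k$, once we know that the weights sum to one.

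Since $\chi(s)+\chi(-s)=1$,

$$
\sum_{k=0}^K\pi_kG_0(k)=\frac{a+I}2+b,\qquad\sum_{k=0}^K\pi_kG_1(k)=\frac{b+I}2 .
$$

The difference is $(a+b)/2$, so $\sum_kw_k=1$.

For $-K\le i\le0$, the trajectories from $z_i$ and from $Sz_{i+K}$ visit the same positions in opposite orders. Reversal exchanges the two windows and replaces $G$ by $1-G$. Both trajectories therefore give index $0$ the weight $2\pi_0\{G_i(0)-G_{i+1}(0)\}/(\pi_i+\pi_{i+K})$. The left side of (3.1) becomes

$$
2\pi_0\sum_{i=-K}^0\{G_i(0)-G_{i+1}(0)\}=2\pi_0\{G_{-K}(0)-G_1(0)\}=2\pi_0,
$$

which proves exactness.

Finally, suppose an exact rule satisfies the upper bound in (2.2) with $B$ in place of $2$. By (3.1),

$$
2\le B\sum_{k=0}^K\Big\{\frac{\pi_{-k}}{\pi_{-k}+\dots+\pi_{K-k}}+\frac{\pi_k}{\pi_{k-K}+\dots+\pi_k}\Big\} \tag{3.4}
$$

almost everywhere, and so everywhere by continuity. Take $\sigma=1$, choose $\epsilon$ so that $\omega=\pi/2-\eta$ with $\eta=\pi/(4K)$, and start at $z=(A,0)$. Then $\theta_k^2$ equals $A^2\sin^2k\eta$ for odd $k$ and $A^2\cos^2k\eta$ for even $k$. Over $|k|\le K$, it is smallest exactly at $k=\pm1$.

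Hence $\pi_{-1}=\pi_1$, and $\pi_k/\pi_1\to0$ for the other $k$ as $A\to\infty$. Every denominator in (3.4) contains $\pi_1$ or $\pi_{-1}$, and those with $k=1$ contain both. The sum therefore tends to $\frac12+\frac12$, and $B\ge2$. ∎

### 3.2 The flux of a reversible rule

The lower bound rests on the following idea. A rule that spreads its weight over $m$ states carries a flux of order at least $m$ times the local density. Under reversibility, moves between states on the same side of a change in density cannot respond to that change. The fluxes on the two sides then disagree, and the discrepancy must be absorbed by $w_0$ at about $K$ starting points. This suggests a risk of order $1/m+(m/K)^2$, whose minimum has order $K^{-2/3}$.

For the proof, take $d=1$ and $\epsilon=M=1$, and fix a reversible forward rule. A *plateau* is an open interval on which $\pi_\theta$ is constant. A trajectory that stays in one plateau is *free*: it has positions $x+kv$, momentum $v$, zero gradients and equal densities. Write $u_k(x,v)$ for the weights that the rule gives to these data. They do not depend on the target.

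The *well* $W[a,b]$ is the target

$$
\pi_\theta(\theta)\propto\exp\{-\tfrac32\operatorname{dist}(\theta,[a,b])^2\}, \tag{3.5}
$$

whose normalizing constant is at most $b-a+2$. Applying (2.1) to wider and wider wells gives

$$
u_k(x,v)=u_k(x+kv,-v)\qquad\text{almost everywhere.} \tag{3.6}
$$

Define the free flux across the step from $y-v$ to $y$ by

$$
\Phi(y,v)=\sum_{m=1}^K\sum_{k\ge m}u_k(y-mv,v).
$$

By (3.6), $\Phi(y,v)=\Phi(y-v,-v)$ almost everywhere.

**Lemma 2.** *If $\mathbb E_\pi[\|w\|^2\,\mathbf 1\{\text{the trajectory is free}\}]\le V$ for the target $W[-K,K]$, then*

$$
\int_{1/2}^{3/4}\!\int_{-K}^K\Phi(y,v)\,dy\,dv\ge\frac K4\Big(\frac1{192V}-1\Big).
$$

*Proof.* For a probability vector $u$, the Cauchy–Schwarz inequality gives

$$
\sum_kku_k=\sum_{m\ge1}\Big(1-\sum_{k<m}u_k\Big)\ge\sum_{m\ge1}(1-\sqrt m\,\|u\|)_+\ge\frac1{3\|u\|^2}-1,
$$

where the last step compares the sum with an integral. For $0<v\le1$, the substitution $x=y-mv$ gives

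$$
\int_{-K}^K\Phi(y,v)\,dy\ge\int_{-K}^0\sum_kku_k(x,v)\,dx .
$$

The rectangle $(-K,0)\times(\frac12,\frac34)$ has area $K/4$. On it, trajectories are free and $\pi\ge1/(16K)$. The mean of $\|u\|^2$ over the rectangle is thus at most $64V$, and Jensen's inequality finishes the proof. ∎

**Lemma 3.** *Fix a target and $\ell\in\{1,2\}$. Suppose that the $\theta_j$ with $-2K<j\le0$ lie in one plateau, with momentum $v$, and that the $\theta_j$ with $\ell\le j<\ell+2K$ lie in one plateau, with momentum $v'$. For almost every such $z$,*

$$
\pi_0\Phi(\theta_1,v)-\pi_\ell\Phi(\theta_\ell,v')\le\pi_0\sum_{m=0}^{K-1}w_0(z_{-m})+\pi_\ell\sum_{m=0}^{K-1}u_0(\theta_{\ell+m},-v')+(\ell-1)\pi_1 .
$$

*Proof.* For $0<j-i\le K$, let

$$
q_{ij}=\pi_iw_{j-i}(z_i)=\pi_jw_{j-i}(Sz_j),
$$

and let $q_{ij}=0$ otherwise.

If $-K<i<j\le0$, the trajectory from $Sz_j$ is free. Hence $q_{ij}=\pi_0u_{j-i}(\theta_j,-v)=\pi_0u_{j-i}(\theta_i,v)$ by (3.6). Both $w(z_i)$ and $u(\theta_i,v)$ sum to one, so for $-K<i\le0$,

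$$
\sum_{j>0}q_{ij}\ge\pi_0\sum_{k>-i}u_k(\theta_i,v)-\pi_0w_0(z_i).
$$

Summing over $i$ and using $\theta_1=\theta_0+v$,

$$
\sum_{i\le0<j}q_{ij}\ge\pi_0\Phi(\theta_1,v)-\pi_0\sum_{m=0}^{K-1}w_0(z_{-m}). \tag{3.7}
$$

If $\ell\le i<j<\ell+K$, the trajectory from $z_i$ is free, so $q_{ij}=\pi_\ell u_{j-i}(\theta_j,-v')$. Comparing $w(Sz_j)$ with $u(\theta_j,-v')$ gives, for $\ell\le j<\ell+K$,

$$
\sum_{i<\ell}q_{ij}\le\pi_\ell\sum_{k>j-\ell}u_k(\theta_j,-v')+\pi_\ell u_0(\theta_j,-v').
$$

Summing over $j$ and using $\Phi(\theta_\ell-v',-v')=\Phi(\theta_\ell,v')$,

$$
\sum_{i<\ell\le j}q_{ij}\le\pi_\ell\Phi(\theta_\ell,v')+\pi_\ell\sum_{m=0}^{K-1}u_0(\theta_{\ell+m},-v'). \tag{3.8}
$$

When $\ell=1$, the left sides of (3.7) and (3.8) coincide. When $\ell=2$, the first exceeds the second by at most $\sum_{i\le0}q_{i1}\le\pi_1$. ∎

*Proof of Theorem 2(a).* Write $V=V_R$. As a well widens, its trajectories are free with probability tending to one. Since $\|w\|^2\ge1/(K+1)$, every forward rule has $V\ge1/(K+1)$.

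For $t\in(-2K,K)$, take a target whose unnormalized density equals $R$ on $[-4K,t-\frac18]$, equals $1$ on $[t+\frac18,4K]$, and has total mass at most $9KR$. Let

$$
v\in(\tfrac12,\tfrac34),\qquad y\in(t+\tfrac18,\ t+v-\tfrac18),\qquad z=(y-v,v).
$$

The trajectory steps from one plateau to the other without meeting a nonzero gradient. Lemma 3 applies with $\ell=1$, $v'=v$ and $\pi_0=R\pi_1$, and gives

$$
(R-1)\Phi(y,v)\le R\sum_{m=1}^Kw_0(y-mv,v)+\sum_{m=0}^{K-1}u_0(y+mv,-v). \tag{3.9}
$$

Integrate over $y$ and $v$ at fixed $t$. The starting points $(y-mv,v)$ fill disjoint sets for different $m$. On these sets $\pi\ge1/(36K)$ and the trajectories are $R$-bounded. By Cauchy–Schwarz, the first sum integrates to at most $36K\sqrt V$. The same argument for $W[-4K,4K]$ bounds the integral of the second sum by $40K\sqrt V$.

Now integrate over $t$. Each $(y,v)$ with $|y|<K$ occurs for an interval of $t$ of length at least $\frac14$. Lemma 2 yields

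$$
(R-1)\frac K{16}\Big(\frac1{192V}-1\Big)\le3K^2(36R+40)\sqrt V .
$$

Thus $1/V\le C(1+B\sqrt V)$ with $B=K/(1-1/R)\ge1$. This forces $V\ge cB^{-2/3}$. ∎

The same target gives the rate for Metropolis recycling. From the starting points $(y-mv,v)$ with $m\le\lceil K/2\rceil$, at least half of the proposals lie on the lower plateau, so $w_0\ge(1-1/R)/2$. These points have probability at least $c$. Conversely, every $R$-bounded trajectory has $\|w\|^2\le(1-1/R)^2+1/K$.

## 4 An Optimal Reversible Rule

The first stage of the next rule is a sequential-proposal scheme of Park and Atchadé (2020). It draws a slice level and picks uniformly among the first $m$ states above that level. If too few such states appear in the first half of the trajectory, some mass is left over. The second stage spreads this mass over the second half. Reversibility then obliges each state to take a share of the other states' leftovers, and a counting argument shows that this share is small.

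**Algorithm 2** (Two-stage reversible weights). Set

$$
\delta=R-1,\qquad n=\lfloor K/2\rfloor,\qquad m=\min\{n,\lceil(n/\delta)^{2/3}\rceil\},\qquad\gamma=\delta m/n.
$$

Let $N_u[i,j]$ be the number of indices $l\in[i,j]$ with $\pi_l>u$.

1. For $1\le k\le n$, set
$$s_k=\frac1m\int_0^{\min\{\pi_0,\pi_k\}}\mathbf 1\{N_u[1,k-1]<m\}\,du .$$
2. For $n<k\le2n$, compute the leftovers
$$e^+=\int_0^{\pi_0}\Big(1-\frac{N_u[1,n]}m\Big)_+du,\qquad e_k^-=\int_0^{\pi_k}\Big(1-\frac{N_u[k-n,k-1]}m\Big)_+du .$$
Set $s_k=(e^++e_k^-)/n$ if $z_0,\dots,z_k$ is $R$-bounded. Set $s_k=0$ otherwise, and also for $k>2n$.
3. Return $w_k=s_k/\{(1+\gamma)\pi_0\}$ for $k\ge1$, and $w_0=1-\sum_{k\ge1}w_k$.

*Proof of Theorem 2(b).* Each $s_k$ is a function of $(\pi_0,\dots,\pi_k)$ that is homogeneous of degree one and unchanged when the sequence is reversed. So the weights depend only on density ratios and satisfy (2.1).

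We next check that $w_0\ge0$ on every trajectory. The first stage has total mass

$$
\sum_{k\le n}s_k=\frac1m\int_0^{\pi_0}\min\{m,N_u[1,n]\}\,du=\pi_0-e^+ .
$$

Let $k^*\le2n$ be the largest index for which $z_0,\dots,z_{k^*}$ is $R$-bounded, and let $\mu=\min_{0\le k\le k^*}\pi_k\le\pi_0$. For $n<k\le k^*$, levels $u<\mu$ contribute nothing to $e_k^-$, because then $N_u[k-n,k-1]=n\ge m$.

At a level $u\in[\mu,R\mu]$, list in order the indices $k\in(n,k^*]$ with $\pi_k>u$. The $j$th of them has $N_u[k-n,k-1]\ge j-1$, so only the first $m$ contribute. Consequently

$$
\sum_{n<k\le k^*}e_k^-\le m\delta\mu,\qquad\text{and so}\qquad\sum_{k\ge1}s_k\le\pi_0+\frac{m\delta\mu}n\le(1+\gamma)\pi_0 .
$$

Algorithm 2 is therefore a reversible forward rule.

If the whole trajectory is $R$-bounded, then $k^*=2n$ and $\sum_ks_k\ge\pi_0$, so $w_0\le\gamma$. Also $w_k\le1/m$ for $1\le k\le n$. For $k>n$ we have $w_k\le2\delta/n$, since each leftover is at most $\delta\mu$. When $\delta\le n$, the choice of $m$ gives

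$$
\|w\|^2\le\gamma^2+\max\{1/m,\,2\delta/n\}\le\frac1n+6\Big(\frac\delta n\Big)^{2/3}.
$$

When $\delta>n$, the final bound is trivial. ∎

## 5 Analytical test cases

The risk $V_R$ ignores trajectories with large energy errors, and the target in the proof of Theorem 2(a) has a steep step. The following two examples have neither feature.

### 5.1 Log-concave wells

The wells (3.5) are log-concave, and $\nabla\log\pi_\theta$ is $3$-Lipschitz. With unit mass, the stepsize $\epsilon=1$ is below the linear stability threshold $2/\sqrt3$.

**Theorem 3.** *Let $\epsilon=M=1$ and $K\ge2$, and consider the wells $W[a,b]$ with $b-a\ge K$. Every reversible forward rule has $\mathbb E_\pi\|w\|^2\ge cK^{-2/3}$ on one of them, where $c>0$ is universal. Algorithm 1 has $\mathbb E_\pi\|w\|^2\le4(5+\log K)/K$ on all of them.*

Here the density along a trajectory changes because a leapfrog bounce off a wall alters the speed. The proof is in Appendix A.

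### 5.2 Ill-conditioned Gaussian

We now consider the variance of a whole run. Let $\theta=(x,y)$ have law $\mathcal N(0,\operatorname{diag}(1,K^2))$, so that the condition number is $\kappa=K^2$. Run standard HMC from stationarity, with identity mass matrix and independent path lengths $L^{(i)}$ uniform on the integers in $[K/2,K]$.

Let $g^{(i)}$ be the recycled average of $x$ over the $i$th trajectory. Weighting trajectories by their lengths, as Nishimura and Dunson do, we estimate $\mathbb Ex$ by

$$
\hat\mu_N=\frac1N\sum_{i=1}^NY^{(i)},\qquad Y^{(i)}=\frac{L^{(i)}}{\mathbb EL}\,g^{(i)} .
$$

**Theorem 4.** *For almost every $\epsilon\in(0,1]$, there are $c,C,K_0>0$, depending only on $\epsilon$, such that for all $K\ge K_0$ and $N\ge1$,*

$$
N\operatorname{Var}\hat\mu_N\ge c\quad\text{for Metropolis recycling},\qquad N\operatorname{Var}\hat\mu_N\le C/\kappa\quad\text{for Algorithm 1}.
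$$

The two estimators use the same chain and the same gradient evaluations. The proof is in Appendix B.

## 6 Discussion

With bounded energy errors, the worst-case effective size of a recycled trajectory can grow linearly in $K$ only if the rule gives up reversibility or looks beyond the forward trajectory. Window methods look beyond it. Algorithm 1 shows that giving up reversibility is enough, at the price of a factor two in the weights.

These results have a definite scope. The lower bounds concern normalized, nonnegative weights, with exactness and reversibility defined in phase space. They do not apply to the No-U-Turn sampler, which simulates in both directions. Also, well-spread weights need not reduce the variance for every integrand, and recycling can even increase it (Delmas and Jourdain, 2009). We expect gains mainly for quantities that vary quickly along a trajectory, as in Theorem 4. We have not measured them on applied models.

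## Appendix A: Proof of Theorem 3

**Lower bound.** Let $V$ be the supremum of $\mathbb E_\pi\|w\|^2$ over the wells in the theorem. Split $(\frac12,\infty)$ into the blocks $J_n=(2^{n-1},2^n]$, $n\ge0$, and put $\tau_n=(\int_{J_n}\varphi)^{1/2}$. Then $\sum_n4^n\tau_n<\infty$. For each well $W[a,b]$ in the class, Cauchy–Schwarz gives

$$
\int_{J_n}\!\int_a^b\varphi(v)\,w_0(x,v)\,dx\,dv\le(b-a+2)\,\tau_n\sqrt V. \tag{A.1}
$$

Take $v\in J_n$, $y\in(-K,K)$ and $r\in(\frac32,2)$. Put $t=y-(1+r)v/3$, and start from $z=(y-v,v)$ on $W[-2^{n+3}K,t]$. Then $\theta_0<t<\theta_1=y$, and

$$
\theta_2=2\theta_1-\theta_0-3(y-t)=y-rv<t .
$$

So the trajectory has a single point inside the wall and leaves with momentum $-rv$. The points required by Lemma 3 all exceed $-K-2^{n+2}K$, so they do not reach the other wall. Also $\pi_1\le\pi_0$, because $\frac32(y-t)^2\ge v^2/2$.

Apply Lemma 3 with $\ell=2$, and use $\Phi(y-rv,-rv)=\Phi(y,rv)$. By Fubini's theorem, for almost every $(y,v,r)$,

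$$
\varphi(v)\Phi(y,v)-\varphi(rv)\Phi(y,rv)\le\varphi(v)+\varphi(v)\sum_{m=1}^Kw_0(y-mv,v)+\varphi(rv)\sum_{m=1}^Ku_0(y-mrv,rv), \tag{A.2}
$$

where $w_0$ refers to the well just defined. We integrate (A.2) against $dy\,(2\,dr)\,dv/v$ over the stated ranges of $y$ and $r$, and over $v>\frac12$.

*Left side.* The measure $dv/v$ is scale invariant, and $0\le\Phi\le K$. For fixed $r$, the two terms therefore cancel except on $\frac12<v<\frac r2$. This range contains $(\frac12,\frac34)$, where $\varphi(v)/v\geq\frac14$. By Lemma 2, the integral is at least $\frac K{16}\{1/(192V)-1\}$.

*First term on the right.* Its integral is at most $CK$.

*Second term.* At fixed $v\in J_n$, change variables from $(y,r)$ to $(t,\theta_0)$, so that $2\,dy\,dr=(6/v)\,dt\,d\theta_0$. Here $t\in(-K-2^n,K)$ and $\theta_0\in(t-v,t)$. At fixed $t$, the points $y-mv$ fill disjoint subsets of the plateau for different $m$. By (A.1), the integral is at most

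$$
C\sum_n(2K+2^n)\,2^nK\,\tau_n\sqrt V\le CK^2\sqrt V .
$$

*Third term.* Substitute $v'=rv$. For $v'\in J_n$, the trajectory from $(y-mv',v')$ is free on $W[-2^{n+3}K,2^{n+3}K]$. Applying (A.1) for each $m$ bounds the integral by $CK\sum_n2^nK\tau_n\sqrt V\le CK^2\sqrt V$.

Together these give $1/V\le C(1+K\sqrt V)$, and hence $V\ge cK^{-2/3}$.

**Upper bound.** Let $h(z)=\pi_0/(\pi_0+\dots+\pi_{\lceil K/2\rceil})$. Every state of a trajectory has at least $\lceil K/2\rceil$ further states on one of its two sides. So (2.2) gives $w_k\le2\{h(z_k)+h(Sz_k)\}$, and exactness gives $\mathbb E_\pi\|w\|^2\le4\,\mathbb E_\pi h$.

The position lies outside $[a,b]$ with probability at most $2/K$. Given that it lies inside, the distance $D$ to the wall ahead is uniform on $(0,b-a)$ and independent of $|p|$. All states with $0\le j|p|<D$ have $\pi_j=\pi_0$, so $h\le2/K+\min\{1,|p|/D\}$. Finally,

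$$
\mathbb E\min\{1,|p|/D\}\le\frac{1+\log(b-a)}{b-a}\le\frac{1+\log K}K .
$$

Thus $\mathbb E_\pi h\le(5+\log K)/K$. ∎

## Appendix B: Proof of Theorem 4

Constants may now depend on $\epsilon$. Write the momentum as $(p,q)$, so that $x$, $y/K$, $p$ and $q$ are independent standard normal variables. Let $\omega_1$ and $\omega_2$ be the angles in (3.2) for the two coordinates. Then $K\omega_2\le\pi/2$. For almost every $\epsilon$, the Borel–Cantelli lemma gives

$$
|1-e^{ij\omega_1}|\ge c/j^2\qquad\text{for all integers }j\ne0. \tag{B.1}
$$

Fix such an $\epsilon$. By (3.2), $\pi_k\propto a_kb_k$, where $a_k=\exp(-\epsilon^2x_k^2/8)$ and $b_k=\exp\{-\epsilon^2y_k^2/(8K^4)\}$. Moreover $x_k=A\cos(\phi+k\omega_1)$ for some phase $\phi$, and

$$
A^2=x^2+\frac{p^2}{1-\epsilon^2/4}\le x^2+\tfrac43p^2,\qquad y_k^2\le y^2+\tfrac43K^2q^2. \tag{B.2}
$$

**One iteration of Algorithm 1.** The periodic function $s\mapsto A\cos s\,\exp(-\epsilon^2A^2\cos^2s/8)$ has mean zero, and its fourth derivative is bounded by $C(1+A)^4$. Summing its Fourier series along the rotation and using (B.1),

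$$
\sup_k\Big|\sum_{j=0}^ka_jx_j\Big|\le C(1+A)^4 .
$$

Let $T=\sum_{k=0}^La_kb_k$ and write $w_k=a_kb_kc_k$. By (2.2) and (3.3), $0<c_k\le2/T$, and $c_k$ is monotone for $0<k<L$. The sequence $b_k\in(0,1]$ has at most two monotone pieces, because $L\omega_2\le\pi/2$. Summation by parts therefore gives $|g|\le C(1+A)^4/T$. By (B.2),

$$
T\ge L\exp\Big\{-\frac{x^2+(y/K)^2}8-\frac{p^2+q^2}6\Big\}.
$$

Gaussian integration now yields $\mathbb EY^2\le C/K^2$.

**Correlation between iterations.** Let $P_L$ be the position kernel of HMC with $L$ steps, and let $P$ be its average over $L$. These are self-adjoint contractions of $L^2(\pi_\theta)$ that preserve the functions odd in $x$. Let $f$ be such a function. By (B.2), the acceptance probability from any position is at least $\mathbb Ee^{-(p^2+q^2)/6}=\frac34$. Rejections thus contribute at most $\frac14\|f\|^2$ to $\langle f,P_Lf\rangle$.

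Write $\pi_\theta\propto\nu\psi$, where $\psi(\theta)=a_0b_0$ and $\nu$ is Gaussian. If $\theta_0\sim\nu$, then by (3.2) the pair $(\theta_0,\theta_L)$ is Gaussian with both marginals $\nu$. Its two coordinate pairs are independent, with correlations $\cos L\omega_1$ and $\cos L\omega_2\ge0$. Accepted moves contribute a positive multiple of

$$
\mathbb E_\nu\big[f(\theta_0)f(\theta_L)\min\{\psi(\theta_0),\psi(\theta_L)\}\big]=\int_0^1\mathbb E_\nu[f_s(\theta_0)f_s(\theta_L)]\,ds,\qquad f_s=f\,\mathbf 1\{\psi>s\}.
$$

Each $f_s$ is odd in $x$. In terms of its Hermite coefficients $\hat f_{ij}$, the integrand is

$$
\sum_{i\text{ odd},\,j\ge0}\hat f_{ij}^2(\cos L\omega_1)^i(\cos L\omega_2)^j .
$$

This is nonpositive whenever $\cos L\omega_1\le0$. By equidistribution, that event has probability at least $\frac13$ for large $K$. Hence the spectrum of $P$ on odd functions lies in $[-1,\frac34]$.

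Let $f$ and $\tilde f$ be the conditional means of $Y$ given the initial and the final position of its iteration. Both are odd in $x$, with squared norms at most $\mathbb EY^2$, and

$$
\operatorname{Cov}(Y^{(i)},Y^{(i+j)})=\langle\tilde f,P^{j-1}f\rangle\qquad(j\geq1).
$$

For $\lambda\in[-1,\frac34]$ we have $0\le\sum_{j=1}^{N-1}(N-j)\lambda^{j-1}\le4N$. It follows that $N\operatorname{Var}\hat\mu_N\le9\,\mathbb EY^2\le C/K^2$.

**Metropolis recycling.** Given all positions of the chain, the $Y^{(i)}$ are independent. So $N\operatorname{Var}\hat\mu_N$ is at least the expected conditional variance of $Y$ given the initial and final positions.

Let $\xi$ indicate that the chain rejects its proposal. When $\xi=1$ the two positions agree, so the conditional mean of $Y$ is a function $m(\theta)$ of the initial position. Let primes denote a second iteration, run independently from the same $\theta$. Then

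$$
N\operatorname{Var}\hat\mu_N\ge\mathbb E\big[\xi\{Y-m(\theta)\}^2\big]\ge\tfrac14\,\mathbb E\big[\xi\xi'(Y-Y')^2\big]. \tag{B.3}
$$

Fix $(x,y/K,p,q)$ and let $K\to\infty$. Then $b_k\to1$ uniformly in $k$. Define

$$
\alpha(s)=\min\big\{1,\ e^{-\epsilon^2(A^2\cos^2s-x^2)/8}\big\},\qquad\rho=1-\frac1{2\pi}\int_0^{2\pi}\alpha(s)\,ds .
$$

We have $\rho>0$ whenever $p\ne0$, and $\alpha(s)\cos s$ integrates to zero. The independent coin flips give $g$ a conditional variance of $O(A^2/K)$. By equidistribution, $g\to\rho x$ in probability.

Equidistribution also shows that $L/\mathbb EL$ and $L\omega_1$ modulo $2\pi$ converge jointly to independent uniform variables, the first being $U$ on $[\frac23,\frac43]$. Thus $(\xi,Y)$ converges in law to $(\xi_\infty,U\rho x)$, where $\xi_\infty$ is Bernoulli with mean $\rho$ and independent of $U$. By Fatou's lemma, the lower limit of the right side of (B.3) is at least

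$$
\tfrac14\,\mathbb E\big[\rho\rho'x^2(U\rho-U'\rho')^2\big]>0 .
$$

The right side of (B.3) does not depend on $N$, so the bound holds for all $N$ once $K$ is large. ∎
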